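# Optimal Learning Rate Schedules under Feature Learning: Warmup–Stable–Decay on Easy Tasks and the Exact Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal learning rate (LR) schedule for one-pass SGD in a non-convex model that learns features: a diagonal linear network with small initialization, trained on power-law data. For linear models with source exponent $s$ and capacity exponent $q$, Li et al. (2026) showed that easy tasks call for decay from the first step. There, a warmup–stable–decay (WSD) shape appears only when the LR is pinned at a stability limit. We prove that feature learning changes this conclusion. Throughout their easy regime, the optimal schedule for the network is WSD-like, and no constraint on the LR is active. We identify the plateau height, the decay ratio, the decay profile, and the first two terms of the optimal risk, all with exact constants. The terminal decay exponent is $q(1+s)$ instead of $2q-1$. Cosine and linear decay waste at least a third and a quarter of the data. For isotropic high-dimensional inputs, the last iterate of SGD with a WSD schedule attains the minimax risk over all estimators, including its constant.

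## 1 Introduction

The learning rate (LR) schedule decides how well a fixed amount of data is used. Large-scale training often relies on the *warmup–stable–decay* (WSD) schedule, which holds the LR constant for most of the run and anneals it near the end (Hu et al., 2024; Hägele et al., 2024). A theory of scheduling should say when such a long stable phase is the right choice.

Li et al. (2026) answered this question for power-law kernel (PLK) regression. They minimized the *functional scaling law* (FSL) of Li et al. (2025), an explicit functional of the schedule that gives the final loss up to constant factors. On easy tasks ($s>1-1/q$), the minimizer decays from the start, like $(1-z/N)^{2q-1}$ at step $z$ of $N$. On hard tasks, this profile would exceed the largest stable LR, and the stable phase is the part of training spent at that limit.

In this theory, a plateau exists only because a constraint binds. However, Bordelon and Mori (2026) observe that the tuned peak LR of language models decreases with the horizon, as it does in the easy regime, and language models are where WSD is used. We therefore ask: *can a long stable phase be optimal when no stability limit is binding?*

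It can, once the model has to learn its features. A linear model forgets old noise, so it can afford large steps early. A feature that has not yet been learned forgets nothing: its log-weight is a running sum of noisy evidence, weighted by the LRs. Equal weights use this evidence best.

**Our contributions.** We study discrete-time SGD on a diagonal linear network and optimize its actual risk.

- **WSD is optimal on easy tasks** (Theorem 2). Every optimal schedule stays close to an explicit constant and then decays during a fraction of training of order $(\log N)^{-1/2}$. We find this fraction and the limiting decay profile exactly. The decay exponent depends on the task.
- **Fixed decay shapes waste data** (Theorem 3). A schedule uses at most the fraction $(\sum_k\eta_k)^2/(N\sum_k\eta_k^2)$ of its samples. This fraction is $2/3$ for cosine decay and $3/4$ for linear decay.
- **WSD is optimal among all estimators** (Theorem 4). When the inputs are isotropic and the important coordinates are unknown, plain SGD with a WSD schedule attains the minimax risk up to a factor $1+o(1)$.

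The proofs rest on an asymptotically exact, nonlinear counterpart of the FSL (Theorem 1).

## 2 Related work

**Optimal schedules for linear models.** Bordelon and Mori (2026) obtained the same two regimes as Li et al. (2026) by optimal control. G. Wen et al. (2026) proved that the easy-regime schedule is asymptotically optimal for discrete SGD. Colomban et al. (2026) computed sharp risks of WSD schedules for least squares and found that, with a tuned peak LR, the best cooldown occupies the whole run. Worst-case convex bounds also favor immediate linear decay (Defazio et al., 2023). Our optimization of the decay phase adapts the Cauchy–Schwarz argument of Li et al. (2026).

**Schedules for nonlinear models.** Saad and Rattray (1997) computed optimal LRs for two-layer networks from limiting differential equations. K. Wen et al. (2024) explain WSD through an assumed river-valley landscape. Ben Arous et al. (2021) divide online SGD into search and descent phases, and Ren et al. (2025) derive scaling laws from the successive emergence of features. We are not aware of an earlier proof that identifies the risk-minimizing schedule of SGD in a feature-learning model with power-law data.

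**Diagonal linear networks.** These networks are a standard model of feature selection (Vaškevičius et al., 2019; HaoChen et al., 2021). Gradient noise is known to shrink their weights multiplicatively (Pesme et al., 2021; Pillaud-Vivien et al., 2022), and García Malaxechebarría et al. (2026) derive a high-dimensional limit of SGD. The closest setting is that of Ding et al. (2025). They treat the same network with power-law data, for one prescribed schedule and up to logarithmic factors. The effects studied here are not visible at that precision.

**Sparse estimation.** Exact minimax constants go back to Donoho et al. (1992). In Gaussian-design regression they are attained by batch methods such as SLOPE (Su and Candès, 2016). The one-pass method of Steinhardt et al. (2014) matches the rate of the lasso.

## 3 Learning setup and functional description

**Notation.** Limits are taken as $N\to\infty$. We write $a\sim b$ if $a/b\to1$, and $a\eqsim b$ if $a/b$ is bounded above and below by positive constants. The constants $c,C>0$ may change from line to line and do not depend on $N$.

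### 3.1 Power-law regression with a diagonal network

Let $\mathbf x\sim\mathcal N(0,\operatorname{diag}(\lambda_1,\dots,\lambda_d))$ and $y=\langle\theta^*,\mathbf x\rangle+\epsilon$, with independent noise $\epsilon\sim\mathcal N(0,1)$.

**Assumption 1 (Power laws).** We have $N\le d\le N^{C}$, $\lambda_j=j^{-q}$ and $\theta_j^*=j^{-\gamma}$, in one of two settings.

- *PLK setting:* $q>1$ and $\gamma>0$.
- *Isotropic setting:* $q=0$ and $\gamma>1$.

Put $\beta=q+\gamma$ and $\nu=q+2\gamma$. Both exceed $1$. In the PLK setting, the source exponent of Li et al. (2026) is given by $\nu=1+sq$. The condition $\gamma>0$ is then exactly their easy regime $s>1-1/q$.

The network predicts $\langle\theta,\mathbf x\rangle$ with $\theta_j=u_j^2/2$. One-pass SGD on $\frac12(y-\langle\theta,\mathbf x\rangle)^2$ reads
$$u_{k+1,j}=u_{k,j}\big(1+\eta_k(y_k-\langle\theta_k,\mathbf x_k\rangle)x_{k,j}\big),\qquad 0\le k<N.\tag{1}$$
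We measure performance by
$$\mathcal E_k=\sum_j\lambda_j(\theta_{k,j}-\theta_j^*)^2,\qquad \mathcal R[\eta]=\mathbb E\min\{\mathcal E_N,1\}.$$
The truncation prevents rare divergent runs from dominating the mean.

We describe the initialization by a parameter $L$. Set
$$m=\Big(\frac N{2L}\Big)^{1/\nu},\qquad \tau=m^{-\gamma},\qquad \theta_{0,j}=\theta_0:=\tau e^{-2L}\quad\text{for all }j.$$
It will turn out that $m$ is the number of features learned and $\tau$ is the optimal plateau.

**Assumption 2 (Small initialization).** $L\eqsim\log N$. In the isotropic setting, in addition,
$$L\ge L_0:=\log d-\nu^{-1}\log N+(\log\log N)^2.$$

A deterministic schedule is *admissible* if $0\le\eta_k\le N^{-\delta}$ for all $k$. In the PLK setting, $\delta$ is any fixed number in $(0,\gamma/\nu)$. In the isotropic setting, $\delta=1/3$. In both cases the cap exceeds $\tau$ by a power of $N$. No monotonicity or regularity is assumed.

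### 3.2 A functional scaling law with feature learning

Let $t_k=\sum_{i<k}\eta_i$ be the intrinsic time and $T=t_N$. Write $\eta(z)=\eta_{\lfloor z\rfloor}$, and $\varphi(t)=\eta_k$ for $t\in[t_k,t_{k+1})$. The accumulated noise is $Q(t)=\int_0^t\varphi$, so that $Q(t_k)=\sum_{i<k}\eta_i^2$. For a standard Brownian motion $B_j$, define
$$S_j(t)=2\lambda_j\theta_j^*t-\lambda_jQ(t)+2\sqrt{\lambda_j}\,B_j(Q(t)),$$
$$\frac1{X_j(t)}=\frac{e^{-S_j(t)}}{\theta_0}+2\lambda_j\int_0^te^{S_j(t')-S_j(t)}\,dt'.\tag{2}$$

**Theorem 1 (Nonlinear FSL).** There is $c>0$ such that, for all large $N$ and every admissible schedule, SGD can be coupled with Brownian motions $B_1,\dots,B_d$ so that, with probability at least $1-N^{-c}$,
$$\big|\log\theta_{k,j}-\log X_j(t_k)\big|\le N^{-c}\big(1+\lambda_jQ(T)\big)\qquad\text{for all }j\le d,\ k\le N.$$

The proof is in Appendix A. Formula (2) is the classical solution of a stochastic logistic equation. Its two terms play different roles.

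- **Feature search.** The first term depends on the whole history. Feature $j$ stays near zero until $S_j$ reaches about $2L$.
- **Noise forgetting.** The second term discounts the past. It governs the fluctuations of a learned feature.

## 4 Optimal learning rate schedules

The forgetting kernel of the learned features is
$$\kappa(w)=4\int_0^1v^{-2\beta}e^{-4wv^{-\beta}}dv=\frac4\beta\int_1^\infty b^{1-1/\beta}e^{-4bw}\,db.$$
It is decreasing, with $\kappa(w)\eqsim w^{-(2-1/\beta)}$ for $w\le1$ and $\kappa(w)\eqsim e^{-4w}/w$ for $w\ge1$. Define
$$I=\int_0^\infty\sqrt{\kappa},\qquad P(w)=\frac1I\int_0^w\sqrt\kappa,\qquad \chi(x)=\kappa\big(P^{-1}(x)\big)^{-1/2}.$$
The estimates on $\kappa$ give
$$\chi(x)\eqsim\frac{x^{2\beta-1}}{1-x},\qquad 0<x<1.$$
Finally, put
$$\mu=\frac1{2\nu L},\qquad r=I\sqrt{\frac{\nu}{2L}}.$$

**Theorem 2 (Optimal LR schedules).** Under Assumptions 1 and 2, the minimum of $\mathcal R$ over admissible schedules is
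$$\Big(\frac{2L}N\Big)^{1-1/\nu}\Big(\frac1{\nu-1}+(2I+o(1))\sqrt\mu\Big).\tag{3}$$
Let $\eta^*$ be a minimizer, or any sequence of admissible schedules with risk (3). Then there is $N_1$ with $N-N_1\sim rN$ such that the following hold.

- **Stable phase.** Up to step $N_1$, the LR is close to $\tau$:
$$\int_0^{N_1}\Big(\frac{\eta^*(z)}\tau-1\Big)^2dz=o(rN).$$
- **Decay phase.** For every $x_0<1$,
$$\frac{\eta^*(N-xrN)}{\tau\sqrt\mu}\longrightarrow\chi(x)\quad\text{in }L^2(0,x_0).$$

Appendix B proves the lower bound and the shape. Appendix C gives an explicit non-increasing schedule with peak $\tau$ that attains (3). The theorem differs from the linear theory in two ways.

- **The initialization sets when to decay.** The decay ratio has order $L^{-1/2}$ for every task considered. The task affects only the constant.
- **The task affects how to decay.** The LR first drops steeply, to order $\tau/\sqrt L$, and then vanishes with exponent $2\beta-1$. In the PLK setting this exponent is $q(1+s)$, which meets the linear exponent $2q-1$ exactly at the boundary $s=1-1/q$. In the isotropic setting it is $2\gamma-1$ and depends on the target alone.

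As in Li et al. (2026), "WSD-like" refers to the stable and decay phases. A warmup of $o(rN)$ steps leaves (3) unchanged.

## 5 Fractional LR schedules: the cost of a fixed shape

In the linear model, many decay shapes attain the optimal rate. Our analysis is sharp enough to separate shapes by the amount of data they use.

**Theorem 3 (Data efficiency).** Let Assumptions 1 and 2 hold, and consider a sequence of admissible schedules.

1. If $(\sum_k\eta_k)^2\le(\varrho+o(1))N\sum_k\eta_k^2$ for a fixed $\varrho\in(0,1]$, then
$$\mathcal R[\eta]\ge\frac{1-o(1)}{\nu-1}\Big(\frac{2L}{\varrho N}\Big)^{1-1/\nu}.$$
2. If $\mathcal R[\eta]\le\frac{1+o(1)}{\nu-1}(2L/N)^{1-1/\nu}$, then $N^{-1}\sum_k(\eta_k/\tau-1)^2\to0$.

The bound in part 1 is, to leading order, the optimal risk with only $\varrho N$ samples. Part 2 shows that the plateau is necessary even for leading-order optimality. The proof is in Appendix B.

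**Implications for commonly used schedules.** A fractional schedule $\eta_k\propto\zeta(k/N)$ with a continuous profile has $\varrho=(\int_0^1\zeta)^2/\int_0^1\zeta^2$, whatever its peak LR.

| Schedule | Usable fraction of the data is at most |
|---|---|
| Linear decay | $3/4$ |
| Cosine decay | $2/3$ |
| Power decay $(1-x)^p$ | $(2p+1)/(p+1)^2$ |
| Linear-model optimum, $p=2q-1$ | $(4q-1)/(4q^2)$ |

## 6 Minimax optimality among all estimators

In the PLK setting, the spectrum reveals which features matter, and the linear model avoids the logarithmic factor $L$ in (3). In the isotropic setting, the important features must be found from the data, and this factor is unavoidable.

Let $\Theta$ be the set of all permutations of $(j^{-\gamma})_{j\le d}$.

**Theorem 4 (Exact minimax risk).** In the isotropic setting,
$$\inf_{\hat\theta}\max_{\theta^*\in\Theta}\mathbb E\min\{\|\hat\theta-\theta^*\|^2,1\}\sim\frac1{2\gamma-1}\Big(\frac{2L_0}N\Big)^{1-\frac1{2\gamma}},$$
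where the infimum is over all estimators based on $N$ samples. The last iterate of (1), with $L=L_0$ and the WSD schedule of Appendix C, attains this value.

The lower bound is of classical type, and Appendix D gives a short proof. The new point is that plain SGD attains it. Larger LRs, another initialization, momentum, adaptive optimizers and repeated passes cannot improve the leading constant.

## 7 Proof sketch and interpretation

This section is heuristic. The proofs are in the appendices.

**Step 1: The search favors a constant LR.** Feature $j$ is learned when $2\lambda_j\theta_j^*T-\lambda_jQ(T)$ exceeds about $2L$. Each step contributes $\lambda_j(2\theta_j^*\eta_k-\eta_k^2)$, which is largest at $\eta_k=\theta_j^*$. This is the constant-bet rule of Kelly (1956), with $u_j$ as the wealth. The weakest feature that can be learned is $j\approx m$, so the plateau is $\theta_m^*=\tau$. A deviation $D=m^{-q}\sum_k(\eta_k-\tau)^2$ from the plateau loses a fraction $\mu D$ of the learned features.

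**Step 2: Learned features behave like a linear model.** Their effective eigenvalues are $2\lambda_j\theta_j^*=2j^{-\beta}$. This explains why $\beta$ replaces $q$ in the kernel.

**Step 3: Balance the two costs.** Let $\psi(w)$ be the LR divided by $\tau$, as a function of the remaining intrinsic time $w$ in units of $m^\beta$. Then
$$m^{\nu-1}\mathcal R\approx\frac1{\nu-1}+\int\Big((\kappa(w)+\mu)\psi(w)+\frac\mu{\psi(w)}-2\mu\Big)dw.$$
The minimizer is $\psi\propto(\kappa+\mu)^{-1/2}$. This is the inverse-square-root rule of Li et al. (2026), applied to a kernel with a constant floor $\mu$. The floor represents noise that is never forgotten, and it produces the plateau.

## 8 Conclusion and discussion

A stable phase can be optimal for a purely statistical reason: features that are still being sought need equally weighted samples. In a diagonal network, this makes WSD optimal on the tasks where a linear model prefers immediate decay, and exactly minimax in the isotropic setting.

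Our model has independent coordinates and nonnegative coefficients, and the optimal schedule uses knowledge of the exponents. The expansion is in powers of $(\log N)^{-1/2}$, and we have not tested its accuracy at practical horizons. Two questions remain open.

- **Does the mechanism persist when directions must be learned?** Small overlaps also grow multiplicatively in quadratic networks, which suggests that it may.
- **When is warmup needed?** It is harmless here, but it has no effect at the order we resolve.

---

# Appendix

Throughout, $N$ is large, $\ell=\log N$, $\Lambda=\ell^7$ and $h=(\log\ell)^2$. We use repeatedly that $\ell^Ce^{-ch}\to0$ and $h=o(L^{1/5})$. In particular, $e^{Ch}=N^{o(1)}$.

## A Proof of Theorem 1

### A.1 An exact solution formula

Let $\bar\eta\in[\tau,N^{-\delta}]$ be an upper bound for the schedule. Put
$$g_{k,j}=x_{k,j}/\sqrt{\lambda_j},\qquad g_k=\langle\theta^*-\theta_k,\mathbf x_k\rangle/\sqrt{\mathcal E_k},$$
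with $g_k=0$ if $\mathcal E_k=0$. Let $\xi_{k,j}$ be $g_kg_{k,j}$ minus its conditional mean given the past. The multiplier in (1) is $1+\eta_k\sqrt{\lambda_j}\,\zeta_{k,j}$, where
$$\zeta_{k,j}=(\epsilon_k+\sqrt{\mathcal E_k}\,g_k)g_{k,j}=\sqrt{\lambda_j}(\theta_j^*-\theta_{k,j})+\epsilon_kg_{k,j}+\sqrt{\mathcal E_k}\,\xi_{k,j}.$$

Martingale differences $Y_i$ satisfy $\|\sum Y_i\|_p^2\le(p-1)\sum\|Y_i\|_p^2$ for $p\ge2$ (Rio, 2009). Suppose that $\|Y_i\|_p\le Cp^2\alpha_i$ for deterministic $\alpha_i$. Markov's inequality with $p=\ell$ then shows that
$$\Big|\sum Y_i\Big|\le\ell^3\Big(\sum\alpha_i^2\Big)^{1/2}\tag{4}$$
fails with probability at most $(C\ell^{-1/2})^\ell$.

Let $\mathcal G_0$ be the event that all $|\epsilon_k|,|g_k|,|g_{k,j}|$ are at most $\ell$, and that (4) holds for every $j$, every interval of steps, and each of the following pairs $(Y_i,\alpha_i)$:
$$(\eta_i\epsilon_ig_{i,j},\ \eta_i),\qquad(\eta_i^2(\epsilon_i^2g_{i,j}^2-1),\ \eta_i^2),\qquad(\eta_i^2(\epsilon_i^2-1),\ \eta_i^2),$$
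$$\big(\eta_i\min\{\mathcal E_i,\bar{\mathcal E}_i\}^{1/2}\xi_{i,j},\ \eta_i\bar{\mathcal E}_i^{1/2}\big).$$
In the last pair we use two deterministic sequences: $\bar{\mathcal E}_i=\ell$, and the sequence in (11) below. The second is not used until (11) has been proved. A union bound gives $\mathbb P(\mathcal G_0^c)\le N^{-2}$.

Fix $j$ and write $\lambda=\lambda_j$, $a=\theta_j^*$ and $\theta_k=\theta_{k,j}$, which is positive almost surely. Define $R_0=0$ and
$$\log\theta_{k+1}-\log\theta_k=2\lambda\eta_k(a-\theta_k)+R_{k+1}-R_k.$$
For $t\in[t_k,t_{k+1})$, set $R(t)=R_k+2\lambda(\theta_k-a)(t-t_k)$. The quantity $G_k=e^{2\lambda at_k+R_k}/\theta_k$ satisfies $G_{k+1}=G_ke^{2\lambda\eta_k\theta_k}$, so
$$G_{k+1}-G_k=2\lambda\int_{t_k}^{t_{k+1}}e^{2\lambda at+R(t)}dt.$$
Summing gives the exact identity
$$\frac1{\theta_l}=\frac{e^{-2\lambda at_l-R_l}}{\theta_0}+2\lambda\int_0^{t_l}e^{-2\lambda a(t_l-t)-(R_l-R(t))}dt.\tag{5}$$

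**Lemma A.1 (Envelopes).** Suppose that $\mathcal G_0$ holds and $\mathcal E_k\le\ell$ for all $k<l$. Put $\sigma_{k,l}=\lambda\sum_{i=k}^{l-1}\eta_i^2$. For $k<l$ and $t\in[t_k,t_{k+1})$,
$$\max\{|R_l-R_k|,\ |R_l-R(t)|\}\le\Lambda\big(\sqrt{\sigma_{k,l}}+\sigma_{k,l}\big).\tag{6}$$
Moreover, let $\rho\in[\sqrt{\bar\eta},1]$ and $\bar\theta=\Lambda^2\bar\eta/\rho$. Then
$$\theta_l\le e^\rho(a+\bar\theta),\qquad\text{and, if }a>\bar\theta,\quad\frac1{\theta_l}\le e^\rho\Big(\frac{e^{-2\lambda(a-\bar\theta)t_l}}{\theta_0}+\frac1{a-\bar\theta}\Big).\tag{7}$$

*Proof.* For $k<l$ we have $|\zeta_{k,j}|\le\ell^3$. Expanding the logarithm gives
$$R_{k+1}-R_k=2\sqrt\lambda\,\eta_k\big(\epsilon_kg_{k,j}+\sqrt{\mathcal E_k}\,\xi_{k,j}\big)-\lambda\eta_k^2\zeta_{k,j}^2\big(1+O(\bar\eta\ell^3)\big).\tag{8}$$
Also $|R(t)-R_k|\le2\eta_k\sqrt{\lambda\ell}$. Together with (4), this proves (6).

Next, $\sigma_{k,l}\le\lambda\bar\eta(t_l-t)+\bar\eta^2$. By the arithmetic–geometric mean inequality, the right side of (6) is at most $\rho+2\lambda\bar\theta(t_l-t)$. Likewise $|R_l|\le\rho+2\lambda\bar\theta t_l$. Substituting into (5) gives the second bound in (7). Since $\theta_0\le\bar\theta$, it also gives
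$$\frac{e^\rho}{\theta_l}\ge\frac{e^{-2\lambda(a+\bar\theta)t_l}}{\theta_0}+\frac{1-e^{-2\lambda(a+\bar\theta)t_l}}{a+\bar\theta}\ge\frac1{a+\bar\theta}.\qquad∎$$

### A.2 Stability

In the isotropic setting, let $J_1=(N\bar\eta)^{1/\gamma}$ and $U_k=\sum_{j>J_1}\sqrt{\theta_{k,j}}$.

**Lemma A.2 (Bounded loss).** There is an event $\mathcal G\subset\mathcal G_0$ on which $\mathcal E_k\le\ell$ for all $k\le N$. In the PLK setting, $\mathcal G=\mathcal G_0$. In the isotropic setting,
$$\mathbb P(\mathcal G^c)\le N^{-2}+C\Lambda^3\bar\eta^{3/2}d\sqrt{\theta_0},\qquad\mathbb E[U_N\mathbf 1_{\mathcal G}]\le Cd\sqrt{\theta_0}.\tag{9}$$
In both settings, with probability at least $1-N^{-c}$, the event $\mathcal G$ holds and
$$\sum_{j>J}\lambda_j(\theta_{k,j}-\theta_j^*)^2\le CJ^{1-\nu}+N^{-c}\qquad\text{for all }J\ge1,\ k\le N.\tag{10}$$

*Proof.* Take $\rho=1$, so that $\bar\theta=\Lambda^2\bar\eta$. Let $k^*$ be the first $k$ with $\mathcal E_k>\ell$, or $N$ if there is none. On $\mathcal G_0$, for $l\le k^*$, the first bound in (7) implies
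$$(\theta_{l,j}-\theta_j^*)^2\le C(\theta_j^*)^2+C\min\{\theta_{l,j},\bar\theta\}^2.$$
Put $F_l=\sum_j\lambda_j\min\{\theta_{l,j},\bar\theta\}^2$. If $F_{k^*}\le2$, then $\mathcal E_{k^*}\le C<\ell$, so the loss never exceeds $\ell$. If in addition $F_l\le N^{-c}$ for all $l$, then (10) holds. In the PLK setting, $F_l\le C\bar\theta^2$, which finishes the proof.

In the isotropic setting,
$$F_l\le J_1\bar\theta^2+\bar\theta^{3/2}U_l,\qquad J_1\bar\theta^2\le\Lambda^4N^{-\frac23(1-1/\gamma)}.$$
For $j>J_1$ we have $\eta_k\theta_j^*\le1/N$. The inequality $|1+y|\le1+y+2y^4$ shows that, for $k<k^*$,
$$\mathbb E\big[|1+\eta_k\zeta_{k,j}|\ \big|\ \text{past}\big]\le1+\eta_k\theta_j^*+C\ell^2\bar\eta^4\le1+2/N.$$
Hence $(1+2/N)^{-k}U_k$, stopped at $k^*$, is a nonnegative supermartingale, and
$$\mathbb P\Big(\max_{k\le k^*}U_k>y\Big)\le e^2d\sqrt{\theta_0}/y.$$
Define $\mathcal G=\mathcal G_0\cap\{\max_{k\le k^*}U_k\le\bar\theta^{-3/2}\}$. Then $F_{k^*}\le2$ on $\mathcal G$, and (9) follows.

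Finally, Assumption 2 gives $d\sqrt{\theta_0}\le N^{1/\nu}e^{-h}\sqrt\tau\le N^{1/4}$. Taking $y=N^{1/3}$, for which $\bar\theta^{3/2}y\le\Lambda^3N^{-1/6}$, proves the last claim. ∎

### A.3 Decoupling the coordinates

Take $\bar\eta=N^{-\delta}$ and work on the event of (10). Let $J=N^{\delta/(8\beta)}$ and $t_*=N^{\delta/4}$. For $j\le J$ we have $a\ge\lambda a\ge N^{-\delta/8}$. Thus (7) with $\rho=\sqrt{\bar\eta}$ gives $|\theta_{l,j}/a-1|\le N^{-c}$ whenever $t_l\ge t_*$. Combining this with (10), there is a constant $c_0>0$ such that
$$\mathcal E_i\le\bar{\mathcal E}_i:=\ell\,\mathbf 1\{t_i<t_*\}+N^{-c_0}.\tag{11}$$

Write $Q=Q(T)$. Since $\sum_{t_i<t_*}\eta_i^2\le\bar\eta(t_*+\bar\eta)\le N^{-\delta/2}$, we have
$$\sum_i\eta_i^2\big(\bar{\mathcal E}_i+\bar{\mathcal E}_i^{1/2}\big)\le N^{-c}(1+Q).$$
Also $|\zeta_{i,j}^2-\epsilon_i^2g_{i,j}^2|\le2\ell^4(\mathcal E_i+\sqrt{\mathcal E_i})$. Summing (8) and using (4) and $\lambda\le1$, we obtain, for all $j$ and $k$,
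$$\Big|R_k-2\sqrt\lambda\sum_{i<k}\eta_i\epsilon_ig_{i,j}+\lambda Q(t_k)\Big|\le N^{-c}(1+\lambda Q).$$

Given all the $\epsilon_i$, the sum in this display has independent Gaussian increments. On an enlarged probability space, it therefore equals $B_j(\tilde Q_k)$, where $B_j$ is a standard Brownian motion and $\tilde Q_k=\sum_{i<k}\eta_i^2\epsilon_i^2$. By (4),
$$|\tilde Q_k-Q(t_k)|+\bar\eta^2\le\Delta:=\ell^3\bar\eta(1+\sqrt Q),$$
and $Q(t)$ increases by at most $\bar\eta^2$ during one step. By the reflection principle and a union bound, with probability at least $1-N^{-2}$, each $B_j$ varies by at most $\ell\sqrt\Delta$ on every subinterval of $[0,N]$ of length $\Delta$. Moreover, $\ell\sqrt{\lambda\Delta}\le N^{-c}(1+\lambda Q)$.

Consequently, $2\lambda at+R(t)$ and $2\lambda at_l+R_l$ are within $N^{-c}(1+\lambda Q)$ of $S_j(t)$ and $S_j(t_l)$, respectively. Comparing (5) with (2) proves Theorem 1. ∎

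## B Proof of Theorem 3 and of the lower bound in Theorem 2

### B.1 Rescaling

We index features by $v=j/m$ and measure time backward by $w=m^{-\beta}(T-t)\in[0,W]$, where $W=m^{-\beta}T$. Put
$$\psi(w)=\varphi(t)/\tau,\qquad\Sigma(w)=\int_0^w\psi,\qquad\bar\Sigma=\Sigma(W)=m^{-q}Q(T).$$
Since $Nm^{-\nu}=2L$,
$$D:=\frac{2L}N\sum_k\Big(\frac{\eta_k}\tau-1\Big)^2=\bar\Sigma-2W+2L,\qquad\big|\sqrt{\bar\Sigma}-\sqrt{2L}\big|\le\sqrt D.\tag{12}$$

For a given $v$, write $b=v^{-\beta}$ and $\sigma(w)=v^{-q}\Sigma(w)$. Reversing time in (2) shows that $Y_v:=\theta_j^*/X_j(T)$ satisfies
$$Y_v=A_v+2b\int_0^We^{-Z(w)}dw,\qquad A_v=v^{-\gamma}e^{2L-Z(W)},\tag{13}$$
where $Z(w)=2bw-\sigma(w)+2B(\sigma(w))$ and $B$ is a standard Brownian motion.

Let $f(y)=|1-1/y|$, and let $\mathcal V$ be the set of points $j/m$ in $[e^{-h},e^h]$. Define
$$E_v=\mathbb E\min\{(1-\theta_{N,j}/\theta_j^*)^2,1\}.$$
The weights $\lambda_j(\theta_j^*)^2=j^{-\nu}$ sum to less than $1$ over $\mathcal V$, so
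$$m^{\nu-1}\mathcal R\ge\frac1m\sum_{v\in\mathcal V}v^{-\nu}E_v.\tag{14}$$

### B.2 Proof of Theorem 3

Let $H(v)=2L+v^{-q}\bar\Sigma-2v^{-\beta}W$. By Theorem 1 and $Y_v\ge A_v$,
$$\log(\theta_j^*/\theta_{N,j})\ge H(v)-o_{\mathbb P}(L+\bar\Sigma),$$
uniformly for $v$ in compact subsets of $(0,\infty)$. Hence $E_v\to1$ uniformly on every compact set where $H\ge c(L+\bar\Sigma)$.

The hypothesis of part 1 says that $W^2\le(\varrho+o(1))2L\bar\Sigma$. Since $2\beta=\nu+q$, the arithmetic–geometric mean inequality gives
$$H(v)\ge\Big(1-\sqrt{(\varrho+o(1))v^{-\nu}}\Big)(2L+v^{-q}\bar\Sigma).$$
By (14), $\liminf m^{\nu-1}\mathcal R\ge\int_{\varrho^{1/\nu}}^\infty v^{-\nu}dv$. This is part 1.

For part 2, note that $\varrho=1$ is always allowed, so the features with $v>1$ already contribute $1/(\nu-1)$. We have $H(1)=D$. Since $2W\le2L+\bar\Sigma$, we also have $|H'|\le C(L+\bar\Sigma)$ on $[1/2,1]$. If $D\ge c(L+\bar\Sigma)$ along a subsequence, then $E_v\to1$ on a fixed interval to the left of $1$ as well, which contradicts the hypothesis. Thus $D=o(L+\bar\Sigma)$, and (12) gives $D=o(L)$. ∎

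### B.3 The two costs

From now on, $D=o(L)$. By (12), $\bar\Sigma\sim W\sim2L$. For $v\in\mathcal V$ we have $\lambda_jQ(T)\le e^{Ch}$. Theorem 1 therefore yields, for $1\le K\le e^{Ch}$,
$$\mathbb E\min\{(1-\theta_{N,j}/\theta_j^*)^2,K\}=\mathbb E\min\{f(Y_v)^2,K\}+O(N^{-c}).\tag{15}$$

**Lemma B.1 (Cost of the search).** Let $\alpha=O(h)$ and $p_v=\mathbb P(2L-Z(W)\ge2\alpha)$. For each fixed $\varepsilon>0$, we have $p_v\le e^{-cL}$ when $v\le1-\varepsilon$, and $1-p_v\le e^{-cL}$ when $v\ge1+\varepsilon$. Moreover,
$$\frac1m\sum_{v\in\mathcal V}v^{-\nu}p_v=\frac1{\nu-1}+(1+o(1))\mu D+o(\sqrt\mu).$$

*Proof.* Let $\Phi$ be the standard normal distribution function. Then $p_v=\Phi(\Psi(v))$, where
$$\Psi(v)=\frac{2(L-\alpha)v^{q/2}+\bar\Sigma v^{-q/2}-2Wv^{-\nu/2}}{2\sqrt{\bar\Sigma}}.$$
After division by $\sqrt{L/2}$, the three coefficients converge to those of $v^{q/2}+v^{-q/2}-2v^{-\nu/2}$. For $v>1$ use $v^{q/2}+v^{-q/2}\ge2$. For $v<1$ use $v^{q/2}+v^{-q/2}\le2v^{-q/2}$ and $\nu>q$. These give $\Psi\ge c\sqrt L$ for $v\ge1+\varepsilon$ and $\Psi\le-c\sqrt L$ for $v\le1-\varepsilon$, which proves the tail bounds.

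The function $\Psi'/\sqrt{L/2}$ converges locally uniformly to a continuous function with value $\nu$ at $v=1$. So $\Psi'\ge c\sqrt L$ near $1$, and $\Psi$ has a unique zero $v_0$, with $v_0\to1$. Since $\Psi(1)=(D-2\alpha)/(2\sqrt{\bar\Sigma})$, the mean value theorem gives
$$1-v_0=(1+o(1))\mu(D-2\alpha).$$
Substitute $v=v_0+y/\sqrt L$ near $1$. Dominated convergence and the tail bounds show that
$$\sqrt L\int_{e^{-h}}^{e^h}v^{-\nu}\big(p_v-\mathbf 1\{v>v_0\}\big)dv\to\int_{\mathbb R}\big(\Phi(\nu y/\sqrt2)-\mathbf 1\{y>0\}\big)dy=0.$$
Also,
$$\int_{v_0}^{e^h}v^{-\nu}dv=\frac1{\nu-1}+(1+o(1))(1-v_0)+o(\sqrt\mu).$$
Replacing the integral of $v^{-\nu}p_v$ by its Riemann sum costs at most $e^{Ch}/m$. ∎

**Lemma B.2 (Cost of the noise).** Fix $\varepsilon,M>0$. Uniformly over $v\in[\varepsilon,1]$ and $M'\in(0,M]$ with $\Sigma(M')\le L^{-1/4}$,
$$\mathbb E\min\{f(Y_v)^2,1\}\ge(1-o(1))V,\qquad V:=4v^{-q}\int_0^{M'}e^{-4bw}\psi(w)\,dw.$$

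*Proof.* Let $\sigma_0=\sigma(M')$. Then $\sigma_0\to0$ and $V\eqsim\sigma_0$. By (13),
$$Y_v=e^{-Z(M')}Y'+2b\int_0^{M'}e^{-Z(w)}dw,$$
where $Y'>0$ is independent of $B$ on $[0,\sigma_0]$. Condition on $Y'$ and put $y_0=1+e^{-2bM'}(Y'-1)$. The estimates below are uniform in $Y'$.

Since $\sup_{w\le M'}|Z(w)-2bw|=O_{\mathbb P}(\sqrt{\sigma_0})$, we have $Y_v=y_0(1+O_{\mathbb P}(\sqrt{\sigma_0}))$. If $|y_0-1|\ge\sigma_0^{1/4}$, then $f(Y_v)\ge\sigma_0^{1/4}/3$ with probability tending to one, and the conditional expectation exceeds $V$.

Otherwise $Y'=1+O(\sigma_0^{1/4})$. Expanding the exponentials and integrating by parts gives
$$Y_v=y_0+\Gamma+o_{\mathbb P}(\sqrt V),\qquad\Gamma=-2\int_0^{M'}e^{-2bw}\,dB(\sigma(w)).$$
Here $\Gamma$ is centered normal with variance $V$, and $Y_v\to1$ in probability. Shifting a centered normal variable makes its absolute value stochastically larger. Thus, for every fixed $K$,
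$$\mathbb E\min\{f(Y_v)^2/V,K\}\ge\mathbb E\min\{\Gamma^2/V,K\}-o(1).$$
Letting $K\to\infty$ completes the proof. ∎

### B.4 The lower bound and the optimal shape

Put $\Delta_N=m^{\nu-1}\mathcal R-1/(\nu-1)$. By passing to subsequences, it suffices to treat schedules with $\Delta_N\le C\sqrt\mu$. Theorem 3 then gives $D=o(L)$.

Fix $\varepsilon\in(0,1/2)$ and $M>0$. Let $M'$ be the largest $w\le M$ with $\Sigma(w)\le L^{-1/4}$, and define
$$\kappa_\varepsilon(w)=4\int_\varepsilon^{1-\varepsilon}v^{-2\beta}e^{-4wv^{-\beta}}dv.$$
Take $2\alpha=(1+\gamma)h$. For $v\in\mathcal V$, the event defining $p_v$ implies $Y_v\ge e^h$. By (15), $E_v\ge(1-2e^{-h})p_v-O(N^{-c})$. In (14), use this bound and Lemma B.1 for $v>1-\varepsilon$, and use (15) and Lemma B.2 for $v\in[\varepsilon,1-\varepsilon]$. The result is
$$\Delta_N\ge(1-o(1))\Big(\mu D+\int_0^{M'}\kappa_\varepsilon\psi\,dw\Big)-o(\sqrt\mu).$$
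If $M'<M$, the integral is at least $\kappa_\varepsilon(M)L^{-1/4}$, which is impossible for large $N$. Hence $M'=M$, the bracket is $O(\sqrt\mu)$, and
$$\Delta_N\ge\mu D+\int_0^M\kappa_\varepsilon\psi\,dw-o(\sqrt\mu).\tag{16}$$

By a diagonal argument, (16) remains true along some sequences $\varepsilon_N\to0$ and $M_N\to\infty$ with $M_N\le h$. Write $\kappa_N=\kappa_{\varepsilon_N}$ and $P_N(w)=I^{-1}\int_0^w\sqrt{\kappa_N}$. By dominated convergence, $P_N\to P$ uniformly.

We now return to training steps. For $0\le x\le1/r$, let $\hat\psi(x)=\eta(N-xrN)/\tau$. Since $2Lr=I/\sqrt\mu$, the remaining rescaled intrinsic time at $x$ is
$$\omega(x)=\frac I{\sqrt\mu}\int_0^x\hat\psi.$$
Let $x_N$ be the first point with $\omega(x_N)=M_N$, and put
$$F=(P_N\circ\omega)'=\sqrt{\kappa_N(\omega)/\mu}\;\hat\psi.$$
Changing variables gives
$$\mu D=I\sqrt\mu\int_0^{1/r}(\hat\psi-1)^2dx,\qquad\int_0^{M_N}\kappa_N\psi\,dw=I\sqrt\mu\int_0^{x_N}F^2dx.$$
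Moreover, $\int_0^{x_N}\hat\psi=\sqrt\mu M_N/I\to0$ and $\int_0^{x_N}F=P_N(M_N)\to1$. On $[0,x_N]$, use $(\hat\psi-1)^2\ge1-2\hat\psi$ and $1+F^2=2F+(F-1)^2$. Then (16) becomes
$$\frac{\Delta_N}{I\sqrt\mu}\ge2+\int_0^{x_N}(F-1)^2dx+\int_{x_N}^{1/r}(\hat\psi-1)^2dx-o(1).\tag{17}$$
This proves the lower bound in (3).

If a schedule has risk (3), both integrals in (17) tend to zero. By Cauchy–Schwarz, $|P_N(\omega(x))-x|\le o(1)\sqrt x$ on $[0,x_N]$. Hence $x_N\to1$, and $\omega(x)\to P^{-1}(x)$ for $x<1$. With $N_1=N-x_NrN$, the second integral in (17) gives the stable phase.

For the decay phase, write $\hat\psi/\sqrt\mu=F\cdot\kappa_N(\omega)^{-1/2}$. The first factor tends to $1$ in $L^2(0,x_0)$. The second is non-decreasing and converges pointwise to $\chi$, so it is uniformly bounded on $(0,x_0]$. The product therefore converges to $\chi$ in $L^2(0,x_0)$. ∎

## C Proof of the upper bound in Theorem 2

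### C.1 The schedule

Set $\chi(x)=\infty$ for $x\ge1$, and define
$$\hat\psi_c(x)=\begin{cases}\min\{1/20,\ \sqrt\mu\,\chi(x)\},&x\le1+L^{-1/4},\\ 1,&x>1+L^{-1/4},\end{cases}\qquad\eta_k=\tau\int_k^{k+1}\hat\psi_c\Big(\frac{N-z}{rN}\Big)dz.$$
The short stretch at height $\tau/20$ lets weak features recover from downward fluctuations during the plateau.

This schedule satisfies $\psi\le1$. By Jensen's inequality,
$$\mu D\le(1+o(1))I\sqrt\mu.\tag{18}$$
Let $w_1=L^{1/5}$. Since $(P^{-1})'=I\chi$, the schedule before averaging has intrinsic-time profile
$$\psi_c(w)=\min\big\{1/20,\ \sqrt{\mu/\kappa(w)}\big\}$$
on an interval $[0,cL^{1/4}]$, which contains $[0,w_1+1]$. Thus $\psi\le1/20$ on $[0,w_1]$.

Write $\Sigma_c(w)=\int_0^w\psi_c$. At the endpoints of steps, Jensen's inequality gives $\Sigma\le\Sigma_c$. One step adds at most $m^{-\nu}$ to $\Sigma$, so $\Sigma\le\Sigma_c+m^{-\nu}$ on all of $[0,w_1]$. Finally,
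$$\kappa(w)^{-1/2}\le Cw^{1-\frac1{2\beta}}e^{5w/2}\quad(w>0),\qquad\psi_c(w)\le C\mu^{3/10}w^{1-\frac1{2\beta}}e^{3w/2}\quad(w\le w_1).\tag{19}$$
The second bound follows from the first, directly for $w\le1$ and through $\psi_c\le(\mu/\kappa)^{3/10}$ for $w\ge1$.

Only these properties are used below. They persist if the first $o(rN)$ LRs are replaced by any values in $[0,\tau]$.

Let $\mathcal G$ be the event of Lemma A.2 with $\bar\eta=\tau$. Call a term *negligible* if it is $o(m^{1-\nu}\sqrt\mu)$. In the isotropic setting, Assumption 2 gives
$$\Lambda^3\tau^{3/2}d\sqrt{\theta_0}=\Lambda^3\tau^2de^{-L}\le\ell^Ce^{-h}m^{1-\nu}.\tag{20}$$
So $\mathbb P(\mathcal G^c)$ is negligible in both settings. It remains to bound $\mathbb E[\mathcal E_N\mathbf 1_{\mathcal G}]$.

### C.2 Very weak and very strong features

**Features with $v>e^h$.** We use $(\theta_{N,j}-\theta_j^*)^2\le(\theta_j^*)^2+\theta_{N,j}^2$. The first part contributes $O(m^{1-\nu}e^{-(\nu-1)h})$.

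In the PLK setting, $\sigma_{0,N}\le2Lv^{-q}$ and $\lambda_j\theta_j^*T\le2Lv^{-\beta}$. By (5) and (6), $\theta_{N,j}\le e^2\theta_0\le\tau$. The second part therefore contributes $O(m^{1-\nu}e^{-(q-1)h})$.

In the isotropic setting, $J_1=m(2L)^{1/\gamma}<me^h$. By (7), the second part is at most $C(\Lambda^2\tau)^{3/2}U_N$. Its expectation on $\mathcal G$ is negligible by (9) and (20).

**Features with $v<e^{-h}$.** At the endpoints of steps, $\Sigma(w)\le\min\{w,Cw^{2-1/(2\beta)}\}$. Put $z=\lambda_j\theta_j^*(T-t)=bw$. One step changes $z$ by at most $1$. For $t\in[t_k,t_{k+1})$, we thus have
$$\sigma_{k,N}\le\min\big\{v^\gamma(1+z),\ Cv^{\nu-1/2}(1+z)^2\big\}.$$
By (6), $|R_N-R(t)|$ is at most $1+z$, and also at most $C\Lambda v^{\nu/2-1/4}(1+z)^2$.

Multiply (5) by $\theta_j^*$. The integral term becomes $\int_0^{bW}2e^{-2z-(R_N-R(t))}dz$. Since $bW\ge e^hL$, both $e^{-2bW}$ and the initial term, which is at most $e^{1-bW}/\theta_0$, are smaller than every power of $1/N$. Using $|e^y-1|\le|y|e^{|y|}$, we obtain
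$$|\theta_j^*/\theta_{N,j}-1|\le C\Lambda v^{\nu/2-1/4}=o(1).$$
These features contribute at most
$$C\Lambda^2m^{-\nu}\sum_{j<me^{-h}}(j/m)^{-1/2}\le C\Lambda^2e^{-h/2}m^{1-\nu},$$
which is negligible.

### C.3 Features near the threshold

Fix $\varepsilon>0$ with $(1+\varepsilon)^{-\beta}\ge0.95$. Define $p_v$ as in Lemma B.1, now with $2\alpha=-(\nu+\gamma)h$, and put
$$\bar V_v=4v^{-q}\int_0^\infty e^{-4bw}\kappa(w)^{-1/2}dw.$$
For $v\le1+\varepsilon$ we have $b\ge0.95$ and $v^{-q}\le1.1b$, and (19) gives $\bar V_v\le Cv^{\nu-1/2}$.

**Lemma C.1.** Uniformly over $v\in\mathcal V$ with $v\le1+\varepsilon$,
$$\mathbb Ef(Y_v)^2\le p_v+(1+o(1))\sqrt\mu\,\bar V_v+o(\sqrt\mu)\,v^\nu.$$

*Proof.* Split the integral term in (13) at $w_1$, so that $Y_v=A_v+Y^{\rm early}+Y^{\rm late}$, where $Y^{\rm late}$ comes from $[0,w_1]$. By the choice of $\alpha$, $\mathbb P(A_v>e^{-\nu h})\le p_v$.

We have $\sigma(w)\le1.1bw$. Gaussian maximal bounds show that, with probability at least $1-Ce^{-cw_1}$, $Z(w)\ge bw/2$ for all $w\in[w_1,W]$. On this event, $Y^{\rm early}\le4e^{-bw_1/2}\le e^{-\nu h}$.

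For $y>0$ and $y'\ge0$, the value $f(y+y')$ is at most $f(y)+y'$, and also at most $\max\{1,f(y)\}$. Hence
$$\mathbb Ef(Y_v)^2\le p_v+Ce^{-cw_1}+\big(\|f(Y^{\rm late})\|_2+2e^{-\nu h}\big)^2.\tag{21}$$

Let $\pi$ be the probability measure on $[0,w_1]$ with density proportional to $e^{-2bw}$. Put
$$\tilde Y=\int e^{\sigma-2B(\sigma)}d\pi,\qquad\Gamma=-2\int B(\sigma)\,d\pi,\qquad\Xi=\tilde Y-1-\Gamma.$$
Then $Y^{\rm late}=(1-e^{-2bw_1})\tilde Y$. Jensen's inequality gives $\tilde Y\ge e^\Gamma$. So $\Xi\ge0$, and considering the cases $\tilde Y\ge1$ and $\tilde Y<1$ gives
$$f(\tilde Y)\le|\Gamma|e^{|\Gamma|}+\Xi.$$

The variable $\Gamma$ is centered normal. Since $\pi([w,w_1])\le e^{-2bw}$ and $\Sigma\le\Sigma_c+m^{-\nu}$, integration by parts gives
$$\operatorname{Var}\Gamma\le4\int_0^{w_1}e^{-4bw}d\sigma(w)\le\sqrt\mu\,\bar V_v+N^{-c}.$$
This tends to zero uniformly, so $\||\Gamma|e^{|\Gamma|}\|_2=(1+o(1))\sqrt{\operatorname{Var}\Gamma}$.

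For $\Xi$, a direct computation gives
$$\mathbb E\big(e^{\sigma-2B(\sigma)}-1+2B(\sigma)\big)^2=e^{10\sigma}-(2+8\sigma)e^{3\sigma}+1+4\sigma\le C\sigma^2e^{10\sigma}.$$
On $[0,w_1]$ we have $5\sigma(w)\le0.3bw$ and $3w/2\le1.6bw$. Minkowski's inequality and (19) now give
$$\|\Xi\|_2\le C\mu^{3/10}v^{-q}\int_0^\infty b\,w^{2-\frac1{2\beta}}e^{-0.1bw}dw+N^{-c}\le C\mu^{3/10}v^{\nu-1/2}+N^{-c}.$$
This bound, $e^{-\nu h}$ and $e^{-cw_1}$ are all $o(\mu^{1/4})v^{\nu/2}$ in the stated range of $v$. Substituting into (21) proves the lemma. ∎

### C.4 Completing the proof

On $\mathcal G$, (7) gives $\theta_{N,j}/\theta_j^*\le e^{Ch}$ for $v\in\mathcal V$. By (15),
$$\mathbb E\big[(1-\theta_{N,j}/\theta_j^*)^2\mathbf 1_{\mathcal G}\big]\le\mathbb E\min\{f(Y_v)^2,e^{Ch}\}+O(N^{-c}).$$
For $v\le1+\varepsilon$, we apply Lemma C.1. For $v>1+\varepsilon$, we have $f(Y_v)\le1$ unless $A_v<1$. By the tail bounds in Lemma B.1, the expectation on the right is then at most $p_v+e^{-cL}$.

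Since $v^{-\nu}\bar V_v\le Cv^{-1/2}$, dominated convergence and the definition of $\kappa$ give
$$\frac1m\sum_{v\in\mathcal V,\ v\le1+\varepsilon}v^{-\nu}\bar V_v\to\int_0^{1+\varepsilon}v^{-\nu}\bar V_v\,dv\le\int_0^\infty\sqrt\kappa+C\varepsilon=I+C\varepsilon.$$
Combining this with Lemma B.1, (18) and Section C.2, we find
$$m^{\nu-1}\mathcal R\le\frac1{\nu-1}+(2I+C\varepsilon+o(1))\sqrt\mu.$$
The schedule does not depend on $\varepsilon$. Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

## D Proof of Theorem 4

Take $L=L_0$, and recall that $\nu=2\gamma$. SGD treats all coordinates alike, so its risk is the same throughout $\Theta$. Appendix C gives the upper bound.

For the lower bound, draw $\theta^*$ uniformly from $\Theta$, and let $\iota(j)$ be the position of the value $a_j=j^{-\gamma}$. Fix an estimator $\hat\theta$ and a small $\varepsilon>0$. Let $S$ be the set of positions of the $K=\lceil m\ell\rceil$ largest entries of $|\hat\theta|$. We first show that
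$$\mathbb P(\iota(j)\in S)\to0\quad\text{uniformly for }j\in\mathcal J:=[(1+\varepsilon)m,\ m/\varepsilon].\tag{22}$$

The prior is unchanged if we swap the values $a_j$ and $a_i$, where $i$ is uniform on the integers in $(d/2,d]$. Condition on the arrangement before the swap, and label the positions by their ranks in it. Let $\mathbb P_i$ be the law of the data after the swap. Let $\mathbb P_0$ be the law when no swap is made and entry $j$ is set to zero.

The squared distance between the two parameters is
$$(a_j-a_i)^2+a_i^2\le a_j^2\le2L(1+\varepsilon)^{-\nu}/N.$$
Under $\mathbb P_i$ and given the inputs, $\log(d\mathbb P_i/d\mathbb P_0)$ has law $\mathcal N(\Delta/2,\Delta)$, where $\Delta$ is this squared distance times a chi-squared variable with $N$ degrees of freedom. The log-likelihood ratio is therefore at most $(1-c)L$ with probability $1-o(1)$, for some $c=c(\varepsilon)>0$. It follows that
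$$\mathbb P_i(i\in S)\le o(1)+e^{(1-c)L}\,\mathbb P_0(i\in S).$$
Averaging over $i$ gives the bound $o(1)+2Ke^{(1-c)L}/d$. This tends to zero because $e^L/d=e^hN^{-1/\nu}$, which proves (22).

There are now two cases. Suppose first that every entry of $|\hat\theta|$ outside $S$ is at most $\varepsilon(m/\varepsilon)^{-\gamma}$. Then
$$\|\hat\theta-\theta^*\|^2\ge(1-\varepsilon)^2\sum_{j\in\mathcal J}a_j^2\,\mathbf 1\{\iota(j)\notin S\}.\tag{23}$$
Otherwise, all $K$ entries in $S$ exceed that level. At least $K/2$ of them have true value at most $(K/2)^{-\gamma}=o(m^{-\gamma})$. The loss is then at least $cKm^{-\nu}\ge c\ell m^{1-\nu}$, so (23) holds again.

The right side of (23) is less than $1$. Taking expectations and using (22), the Bayes risk is at least
$$(1-o(1))(1-\varepsilon)^2m^{1-\nu}\int_{1+\varepsilon}^{1/\varepsilon}v^{-\nu}dv.$$
Letting $\varepsilon\to0$ proves the theorem. ∎
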